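\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\MOT}{\mathsf{MOT}}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bs}[1]{{\boldsymbol{#1}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\exc}{\operatorname{exc}}

\title{Conjugating a Supporting Hyperplane: A Short Proof of the Compact
Dual Representation in Multimarginal Optimal Transport}
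\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheryala, Alaya and Bouzebda showed that the multimarginal transport value is
the maximum of the dual objective over one compact class of normalized,
mutually $c$-conjugate potentials, the same for all marginals. We give a short
proof that assumes no duality theorem. The algebraic Hahn--Banach theorem
provides a supporting hyperplane of the transport value. We apply the partial
$c$-transforms to this hyperplane itself, and after one pass they have turned
it into an optimal conjugate family. Duality, attainment and conjugacy are thus
obtained together, for every bounded continuous cost on separable metric
spaces. The proof needs no Riesz representation, tightness, optimal plan,
discretization or maximizing sequence. The same lemma shows that the class
depends on the cost with Hausdorff--Lipschitz constant $2K-1$ for $K$
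marginals. This constant is sharp and replaces $2^K-1$.
\end{abstract}

\noindent\textbf{Keywords:} Multimarginal optimal transport; Kantorovich
duality; Dual attainment; Hahn--Banach theorem; Stability.

\noindent\textbf{2020 MSC:} 49Q22; 49N15; 49K40.

\section{Introduction}

Multimarginal optimal transport asks for the cheapest joint law of $K$ random
variables whose individual laws are given. For a cost $c$ on
$X=X_1\times\dots\times X_K$ and marginals $\bs\mu=(\mu_1,\dots,\mu_K)$, the
transport value and the dual objective are
\[
\MOT_c(\bs\mu)=\inf_{\pi\in\Pi(\bs\mu)}\int_X c\,d\pi,
\qquad
J_{\bs\mu}(\bs f)=\sum_{k=1}^K\int_{X_k}f_k\,d\mu_k,
\]
where $\Pi(\bs\mu)$ is the set of couplings. A family $\bs f=(f_1,\dots,f_K)$
is \emph{feasible} if $\sum_k f_k(x_k)\le c(\bs x)$ everywhere. It is
\emph{mutually $c$-conjugate} if, in addition, no value of any component can
be raised without losing feasibility. Let $\cN_c$ be the class of conjugate
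families whose first $K-1$ components vanish at prescribed points.

The main theorem of Cheryala, Alaya and Bouzebda \cite[Theorem~5]{CAB} states
that, for a continuous cost on compact metric spaces, $\cN_c$ is compact in
the uniform norm and
\begin{equation}\label{eq:rep}
\MOT_c(\bs\mu)=\max_{\bs f\in\cN_c}J_{\bs\mu}(\bs f)
\qquad\text{for every }\bs\mu .
\end{equation}
They extend it to Polish spaces when the sections of the cost form totally
bounded families \cite[Proposition~4]{CAB}, and base their stability theory
on it.

The usual proof of such a result has two stages. The first is Kantorovich
duality with a supremum. Its shortest standard proof combines the Hahn--Banach
theorem with the Riesz representation theorem, and needs a further tightness
argument on noncompact spaces. The second stage conjugates and normalizes a
maximizing sequence and extracts a limit. We replace both stages by one direct
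construction.

\paragraph{One hyperplane and one sweep.}
Restrict the convex function $\MOT_c$ to marginals with bounded densities with
respect to $\bs\mu$. Then $\bs\mu$ is an algebraically interior point, so there
is a supporting affine functional $\sum_kL_k(\nu_k)$ at $\bs\mu$
(Lemma~\ref{lem:support}). One would normally try to represent each $L_k$ by a
function. We only need to \emph{dominate} it by a function, and domination
survives taking infima (Lemma~\ref{lem:inf}). Since a $c$-transform is an
infimum, the usual sweep of transforms can start from the functionals $L_k$
(Lemma~\ref{lem:sweep}). Its output is a conjugate maximizer.

\paragraph{Noncompact spaces and stability.}
This proves \eqref{eq:rep} for all bounded continuous costs on separable
metric spaces, with no separate compact case. Total boundedness is used only
for the compactness of $\cN_c$ and the continuity of its members
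(Theorem~\ref{thm:main}). A second application of Lemma~\ref{lem:sweep} lowers
the constant $2^K-1$ of \cite[Theorem~7]{CAB} to the optimal value $2K-1$
(Proposition~\ref{prop:cost} and Example~\ref{ex:sharp}). Upper stability of
the optimizer sets follows (Corollary~\ref{cor:stability}).

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lemmas} contains the
three lemmas, and Section~\ref{sec:main} deduces the theorem.
Section~\ref{sec:stability} treats perturbations and is not needed for the
main proof. Section~\ref{sec:related} compares the argument with earlier ones
and credits its ingredients, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app} states the two textbook results used besides basic
integration theory and metric topology.

\section{Preliminaries and weak duality}\label{sec:prelim}

\textbf{Notation and setting.}
Throughout, $K\ge2$, the $X_k$ are nonempty separable metric spaces, $c$
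belongs to the space $\cC_b(X)$ of bounded continuous functions, and
$M=\|c\|_\infty$. By separability, the Borel $\sigma$-algebra of $X$ is the
product $\sigma$-algebra. We write $\cP(Y)$ for the Borel probability measures
on $Y$ and $\|\bs f\|_\infty=\max_k\|f_k\|_\infty$. The subscript
$\setminus k$ deletes the $k$-th coordinate. Points $x_k^\circ\in X_k$, $k<K$,
are fixed. As in \cite{CAB}, put
\[
P_c(\bs f_{\setminus k})(x_k)
=\inf_{\bs x_{\setminus k}}\Bigl\{c(\bs x)-\sum_{l\ne k}f_l(x_l)\Bigr\},
\qquad
\Delta_k^c(x,y)=\sup_{\bs z_{\setminus k}}
|c(x,\bs z_{\setminus k})-c(y,\bs z_{\setminus k})|.
\]
Each $\Delta_k^c$ is a pseudometric on $X_k$.

\begin{definition}[Conjugate classes]
The class $\cG_c$ consists of the real-valued families with
$f_k=P_c(\bs f_{\setminus k})$ for all $k$. The class $\cN_c$ consists of the
$\bs f\in\cG_c$ with $f_k(x_k^\circ)=0$ for $k<K$. Neither class involves the
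marginals.
\end{definition}

\noindent\textbf{Weak duality.}
Let $\bs f\in\cG_c$. Then $\bs f$ is feasible. Each $f_k$ is an infimum of
continuous functions that are $1$-Lipschitz for $\Delta_k^c$. Hence it is
upper semicontinuous and
\begin{equation}\label{eq:modulus}
|f_k(x)-f_k(y)|\le\Delta_k^c(x,y)\le2M .
\end{equation}
In particular, it is bounded and Borel. Integrating the feasibility inequality
against any coupling gives
\begin{equation}\label{eq:weak}
J_{\bs\mu}(\bs f)\le\MOT_c(\bs\mu).
\end{equation}

\noindent\textbf{Normalization.}
Subtract $f_k(x_k^\circ)$ from $f_k$ for each $k<K$, and add the sum of these
constants to $f_K$. This maps $\cG_c$ to $\cN_c$ and changes neither
$\sum_kf_k(x_k)$ nor $J_{\bs\mu}(\bs f)$. For $\bs f\in\cN_c$,
inequality \eqref{eq:modulus} and the identity $f_K=P_c(\bs f_{\setminus K})$
give
\begin{equation}\label{eq:bounds}
\|f_k\|_\infty\le2M\quad(k<K),\qquad \|f_K\|_\infty\le(2K-1)M .
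\end{equation}

\section{Conjugate potentials from a supporting hyperplane}\label{sec:lemmas}

\subsection{The supporting hyperplane}

For $\mu\in\cP(Y)$, let
$\cD(\mu)=\{\nu\in\cP(Y):\nu\le C\mu\text{ for some }C>0\}$.

\begin{lemma}[Supporting functionals]\label{lem:support}
For every marginal tuple $\bs\mu$ there are affine maps
$L_k:\cD(\mu_k)\to\R$ such that
\[
\sum_{k=1}^KL_k(\nu_k)\le\MOT_c(\bs\nu)
\quad\text{for all }\bs\nu\in\prod_k\cD(\mu_k),
\qquad\text{with equality at }\bs\nu=\bs\mu .
\]
\end{lemma}

\begin{proof}
The function $V=\MOT_c$ is finite. It is convex, because a mixture of
couplings is a coupling of the mixed marginals. Let $E$ be the vector space of
tuples $\bs\sigma$ of signed measures such that $\sigma_k(X_k)=0$ and
$-C\mu_k\le\sigma_k\le C\mu_k$ for all $k$ and some $C>0$. Then
$\bs\mu+t\bs\sigma$ is a tuple of probability measures for
$-1/C\le t\le1/C$. By convexity, the directional derivative
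\[
p(\bs\sigma)=\lim_{t\downarrow0}\frac{V(\bs\mu+t\bs\sigma)-V(\bs\mu)}{t}
\]
is therefore finite and sublinear on $E$, and
$p(\bs\nu-\bs\mu)\le V(\bs\nu)-V(\bs\mu)$ for $\bs\nu\in\prod_k\cD(\mu_k)$.
The Hahn--Banach theorem gives a linear functional $\ell\le p$ on $E$. Since
$E$ is a product, $\ell(\bs\sigma)=\sum_k\ell_k(\sigma_k)$ with each $\ell_k$
linear. Take $L_k(\nu)=V(\bs\mu)/K+\ell_k(\nu-\mu_k)$.
\end{proof}

\subsection{Functions that dominate an affine functional}

\begin{definition}[Test classes and domination]
Let $Y$ be a separable metric space. A \emph{test class} is a nonempty convex
set $\cD\subset\cP(Y)$ that contains $\nu(\,\cdot\mid A)$ whenever $\nu\in\cD$
and $A$ is a Borel set with $\nu(A)>0$. Let $L:\cD\to\R$ be affine, and let
$\varphi:Y\to[-\infty,\infty)$ be Borel and bounded above. We write
$\varphi\succeq L$ if
\[
\int_Y\varphi\,d\nu\ge L(\nu)\qquad\text{for all }\nu\in\cD .
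\]
\end{definition}

Both $\cD(\mu)$ and $\cP(Y)$ are test classes. No continuity is required
of $L$.

\begin{lemma}[Domination passes to infima]\label{lem:inf}
Let $(\varphi_i)_{i\in I}$ be a nonempty family in $\cC_b(Y)$. If
$\varphi_i\succeq L$ for every $i$, then $\inf_i\varphi_i\succeq L$.
\end{lemma}

\begin{proof}
First take two functions $\varphi,\psi\succeq L$ and a measure $\nu\in\cD$.
Put $A=\{\varphi\le\psi\}$, $t=\nu(A)$, $\nu'=\nu(\,\cdot\mid A)$ and
$\nu''=\nu(\,\cdot\mid Y\setminus A)$. Omitting any term of weight zero,
\[
\int\min(\varphi,\psi)\,d\nu
=t\int\varphi\,d\nu'+(1-t)\int\psi\,d\nu''
\ge tL(\nu')+(1-t)L(\nu'')=L(\nu).
\]
Induction covers finite families, and monotone convergence covers countable
ones. In general, by Lindel\"of's theorem, countably many of the open sets
$\{(y,s)\in Y\times\R:\varphi_i(y)<s\}$ have the same union as all of them.
The corresponding countable subfamily has the same pointwise infimum as the
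whole family.
\end{proof}

\subsection{Successive transforms of affine functionals}

Write $c(\nu_1,\dots,\nu_K)=\int c\,d(\nu_1\otimes\dots\otimes\nu_K)$. In this
notation a point stands for its Dirac mass.

\begin{lemma}[Sweeping functionals into functions]\label{lem:sweep}
Let $\cD_k\subset\cP(X_k)$ be test classes, and let $L_k:\cD_k\to\R$ be affine
maps with
\begin{equation}\label{eq:hyp}
\sum_{k=1}^KL_k(\nu_k)\le c(\nu_1,\dots,\nu_K)
\qquad\text{for all }\bs\nu\in\prod_k\cD_k .
\end{equation}
Then there is $\bs f\in\cG_c$ with $f_k\succeq L_k$ for every $k$.
\end{lemma}

\begin{proof}
We construct bounded Borel functions $f_k\succeq L_k$, one at a time, so that
\begin{equation}\tag{$H_k$}
\sum_{l\le k}f_l(x_l)+\sum_{l>k}L_l(\nu_l)
\le c(x_1,\dots,x_k,\nu_{k+1},\dots,\nu_K)
\end{equation}
for all $x_l\in X_l$ and $\nu_l\in\cD_l$. The hypothesis is $(H_0)$. Given
$(H_{k-1})$, let $f_k$ be the pointwise infimum of the functions
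\begin{equation}\label{eq:phi}
\varphi(y)=c(x_1,\dots,x_{k-1},y,\nu_{k+1},\dots,\nu_K)
-\sum_{l<k}f_l(x_l)-\sum_{l>k}L_l(\nu_l),\qquad y\in X_k,
\end{equation}
over all choices of $x_l\in X_l$ for $l<k$ and $\nu_l\in\cD_l$ for $l>k$. Each
$\varphi$ is bounded, and is continuous by dominated convergence. By Fubini's
theorem, $(H_{k-1})$ says exactly that every $\varphi\succeq L_k$. Hence
$f_k\succeq L_k$ by Lemma~\ref{lem:inf}. In particular, $f_k$ is finite
somewhere. Every $\varphi$ has oscillation at most $2M$, so $f_k$ is bounded.
Now $(H_k)$ holds by the definition of $f_k$.

The final inequality $(H_K)$ is feasibility, so
$f_k\le P_c(\bs f_{\setminus k})$. Conversely, since $f_l\succeq L_l$ for
$l>k$, every function \eqref{eq:phi} satisfies
\[
\varphi(x_k)\ge\int\Bigl(c(\bs x)-\sum_{l\ne k}f_l(x_l)\Bigr)
\,d\nu_{k+1}(x_{k+1})\cdots d\nu_K(x_K)
\ge P_c(\bs f_{\setminus k})(x_k),
\]
with no integration when $k=K$. Taking the infimum over $\varphi$ gives
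$f_k\ge P_c(\bs f_{\setminus k})$.
\end{proof}

\section{Dual representation on a common compact class}\label{sec:main}

\begin{theorem}[Dual representation and compactness]\label{thm:main}
Let $X_1,\dots,X_K$ be nonempty separable metric spaces and let
$c\in\cC_b(X)$.
\begin{enumerate}
\item[\textup{(i)}] The class $\cN_c$ is nonempty, its members satisfy
\eqref{eq:modulus} and \eqref{eq:bounds}, and
\[
\MOT_c(\bs\mu)=\max_{\bs f\in\cN_c}J_{\bs\mu}(\bs f)
\qquad\text{for every }\bs\mu\in\prod_k\cP(X_k).
\]
\item[\textup{(ii)}] If every $X_k$ is compact, or more generally if every
$(X_k,\Delta_k^c)$ is totally bounded, then $\cN_c$ is a compact subset of
$\prod_k\cC_b(X_k)$ in the uniform norm.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) Representation.}
Fix $\bs\mu$ and take the $L_k$ of Lemma~\ref{lem:support}. They satisfy
\eqref{eq:hyp}, because the product measure is a coupling.
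Lemma~\ref{lem:sweep} gives $\bs f\in\cG_c$ with
\[
J_{\bs\mu}(\bs f)\ge\sum_kL_k(\mu_k)=\MOT_c(\bs\mu).
\]
Normalize $\bs f$ and apply \eqref{eq:weak}. The bounds were proved in
Section~\ref{sec:prelim}.

\medskip\noindent\emph{(ii) Compactness.}
This is the Arzel\`a--Ascoli argument, which we write out. On compact spaces,
uniform continuity of $c$ makes each $(X_k,\Delta_k^c)$ totally bounded. In
either case, given $\varepsilon>0$, choose finite $\varepsilon$-nets
$F_k\subset X_k$ for $\Delta_k^c$. By \eqref{eq:modulus},
\[
\|\bs f-\bs g\|_\infty\le2\varepsilon+\max_k\max_{z\in F_k}|f_k(z)-g_k(z)|
\qquad(\bs f,\bs g\in\cN_c).
\]
By \eqref{eq:bounds}, the restrictions to the nets form a bounded set in a
finite-dimensional space. Hence $\cN_c$ is totally bounded. The equations
defining $\cN_c$ pass to uniform limits, since
$\|P_c(\bs f_{\setminus k})-P_c(\bs g_{\setminus k})\|_\infty
\le(K-1)\|\bs f-\bs g\|_\infty$ for bounded families. Thus $\cN_c$ is closed
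in the Banach space of bounded families, and is compact.

It remains to check that each $f_k$ is continuous at each $x\in X_k$. The
finitely many balls $\{\Delta_k^c(\cdot,z)\le\varepsilon\}$, $z\in F_k$, cover
$X_k$. They are closed, as $\Delta_k^c(\cdot,z)$ is a supremum of continuous
functions. Removing those that miss $x$ leaves an open neighbourhood of $x$.
Each point $y$ of it shares a ball with $x$, so
$|f_k(x)-f_k(y)|\le2\varepsilon$.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:main} contains Theorem~5 and Proposition~4 of \cite{CAB}.
Since \eqref{eq:weak} holds for every feasible integrable family, it also
contains the duality and attainment statements in Theorems~1--4 there. The
splitting hypothesis of \cite[Theorem~4]{CAB} is not needed.
\end{remark}

\section{Stability of the class and of its optimizers}\label{sec:stability}

For nonempty sets $A,B$ of bounded families, let
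$\exc_\infty(A,B)=\sup_{\bs g\in A}\dist_\infty(\bs g,B)$, with distances taken
in the uniform norm. The Hausdorff distance $d_H^\infty(A,B)$ is the larger of
$\exc_\infty(A,B)$ and $\exc_\infty(B,A)$.

\subsection{Sharp dependence on the cost}

Estimating the updates of a sweep one after another doubles the error at each
step. The increments are all nonnegative, however, so they can be bounded
together.

\begin{proposition}[Perturbing the cost]\label{prop:cost}
Let $c,\widetilde c\in\cC_b(X)$ and $\delta=\|c-\widetilde c\|_\infty$. For
every $\bs g\in\cN_{\widetilde c}$ there is $\bs f\in\cN_c$ with
\[
\|\bs f-\bs g\|_\infty\le(2K-1)\delta,
\qquad
\sum_kf_k(x_k)\ge\sum_kg_k(x_k)-\delta\quad(\bs x\in X).
\]
By symmetry, $d_H^\infty(\cN_c,\cN_{\widetilde c})\le(2K-1)\delta$.
\end{proposition}

\begin{proof}
The family $\bs h=(g_1,\dots,g_{K-1},g_K-\delta)$ is feasible for $c$. Apply
Lemma~\ref{lem:sweep} with $\cD_k=\cP(X_k)$ and $L_k(\nu)=\int h_k\,d\nu$.
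Testing on Dirac masses, we obtain $\bs u\in\cG_c$ with $e_k:=u_k-h_k\ge0$.
For every $\bs x$,
\[
e_k(x_k)\le\sum_le_l(x_l)\le c(\bs x)-\sum_lh_l(x_l)
\le\Bigl(\widetilde c(\bs x)-\sum_lg_l(x_l)\Bigr)+2\delta .
\]
The term in parentheses has infimum zero over $\bs x_{\setminus k}$, because
$\bs g\in\cG_{\widetilde c}$. Hence $0\le e_k\le2\delta$. The normalization
$\bs f$ of $\bs u$ satisfies
\[
f_k-g_k=e_k-e_k(x_k^\circ)\quad(k<K),\qquad
f_K-g_K=e_K+\sum_{k<K}e_k(x_k^\circ)-\delta .
\]
These differences lie in $[-2\delta,2\delta]$ and $[-\delta,(2K-1)\delta]$,
respectively. Their sum at $\bs x$ is $\sum_ke_k(x_k)-\delta\ge-\delta$.
\end{proof}

\begin{example}[The constant $2K-1$ is optimal]\label{ex:sharp}
Take $X_k=\{0,1\}$, $x_k^\circ=0$ and $0<\delta<1/(K(2K-1))$. Let
$\bs1=(1,\dots,1)$, and let $\bs z^k$ be the tuple whose only zero is in
position $k$. Set
\[
\widetilde c(\bs1)=\widetilde c(\bs z^k)=0,\qquad
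c(\bs1)=-\delta,\qquad c(\bs z^k)=\delta\qquad(1\le k\le K),
\]
and $c=\widetilde c=1$ elsewhere. Then $\|c-\widetilde c\|_\infty=\delta$, and
the zero family lies in $\cN_{\widetilde c}$. Suppose that $\bs f\in\cN_c$ has
$\|\bs f\|_\infty<(2K-1)\delta$, so that $\sum_lf_l(x_l)<1$ everywhere.
Conjugacy requires $\sum_lf_l(x_l)=c(\bs x)$ at some tuple with $x_k=0$, and
that tuple can only be $\bs z^k$. Adding these $K$ equalities and using
feasibility at $\bs1$ gives
\[
K\delta=\sum_kf_k(0)+(K-1)\sum_kf_k(1)\le f_K(0)-(K-1)\delta .
\]
Thus $f_K(0)\ge(2K-1)\delta$, a contradiction.
\end{example}

\subsection{Simultaneous perturbations of the cost and marginals}

Let $\cS_c(\bs\mu)$ be the set of maximizers of $J_{\bs\mu}$ on $\cN_c$. Fix
$(c,\bs\mu)$. For another pair $(\widetilde c,\bs\nu)$, put
\[
\delta=\|c-\widetilde c\|_\infty,\qquad
\eta=\sup_{\bs f\in\cN_c}|J_{\bs\nu}(\bs f)-J_{\bs\mu}(\bs f)|.
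\]
The definition of the transport value and Theorem~\ref{thm:main}(i) give
\begin{equation}\label{eq:value}
|\MOT_{\widetilde c}(\bs\nu)-\MOT_c(\bs\mu)|\le\delta+\eta .
\end{equation}
If $\bs g\in\cS_{\widetilde c}(\bs\nu)$, the family $\bs f\in\cN_c$ of
Proposition~\ref{prop:cost} has
$J_{\bs\nu}(\bs f)\ge\MOT_{\widetilde c}(\bs\nu)-\delta$. Therefore
\begin{equation}\label{eq:gap}
\|\bs f-\bs g\|_\infty\le(2K-1)\delta,\qquad
\MOT_c(\bs\mu)-J_{\bs\mu}(\bs f)\le2(\delta+\eta).
\end{equation}

\begin{corollary}[Upper stability]\label{cor:stability}
Assume the hypothesis of Theorem~\ref{thm:main}\textup{(ii)}. Let
$c_n\in\cC_b(X)$ converge uniformly to $c$, and let $\mu_k^n\to\mu_k$ weakly
for each $k$. Then
\[
\MOT_{c_n}(\bs\mu^n)\to\MOT_c(\bs\mu),\qquad
\exc_\infty\bigl(\cS_{c_n}(\bs\mu^n),\cS_c(\bs\mu)\bigr)\to0 .
\]
Any sequence $\bs g^n\in\cS_{c_n}(\bs\mu^n)$ has a subsequence that converges
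uniformly to an element of $\cS_c(\bs\mu)$.
\end{corollary}

\begin{proof}
The $K$-Lipschitz maps $J_{\bs\mu^n}$ converge to $J_{\bs\mu}$ pointwise on
the compact set $\cN_c\subset\prod_k\cC_b(X_k)$, hence uniformly. So
$\delta_n+\eta_n\to0$, and the values converge by \eqref{eq:value}. By
\eqref{eq:gap}, $\bs g^n$ is within $o(1)$ of some $\bs f^n\in\cN_c$ with
$J_{\bs\mu}(\bs f^n)\to\MOT_c(\bs\mu)$. Compactness gives the required
subsequence. This applies along every subsequence and to every choice of the
$\bs g^n$, so the excess tends to zero.
\end{proof}

This recovers Theorems~6 and~8 and Corollary~1 of \cite{CAB}.

\begin{remark}[Rates]
Suppose that
$\MOT_c(\bs\mu)-J_{\bs\mu}(\bs f)\ge\kappa\dist_\infty(\bs f,\cS_c(\bs\mu))^q$
on $\cN_c$, with $\kappa>0$ and $q\ge1$. Then \eqref{eq:gap} gives
\[
\exc_\infty\bigl(\cS_{\widetilde c}(\bs\nu),\cS_c(\bs\mu)\bigr)
\le(2K-1)\delta+\bigl(2(\delta+\eta)/\kappa\bigr)^{1/q}.
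\]
If $c$ is $\Lambda_k$-Lipschitz in its $k$-th variable, integrating
\eqref{eq:modulus} against couplings of $\mu_k$ and $\nu_k$ shows that
$\eta\le\sum_k\Lambda_kW_1(\mu_k,\nu_k)$. We obtain \cite[Theorem~11]{CAB}
without its exponential constants.
\end{remark}

\section{Related works}\label{sec:related}

\paragraph{The statements.}
The formulation in terms of $\cN_c$, the total boundedness condition, the
elementary estimates of Section~\ref{sec:prelim} and the form of the stability
results come from \cite{CAB}. The compactness argument in
Theorem~\ref{thm:main}(ii) is essentially the standard one used there. Duality
and dual attainment for bounded costs go back to Kellerer~\cite{Kellerer}; see
his Theorem~2.21 for attainment. On Polish spaces, Theorem~\ref{thm:main}(i)
can be deduced from his results by an ordinary sweep. Our contribution to it
is the proof.

\paragraph{Separation in the space of costs.}
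The proof in \cite{CAB} follows Villani~\cite{Villani}. It uses
Fenchel--Rockafellar duality and the Riesz theorem on compact spaces, and
Prokhorov's theorem and truncation on Polish spaces. The shortest earlier
proofs of duality that we know apply the Hahn--Banach theorem directly on a
space of continuous functions. See van Neerven~\cite[Section~4.9.d]{vN} for
compact spaces, and Edwards~\cite{Edwards} for Radon measures on completely
regular spaces. On this route the functional must be represented by a measure,
and what it yields is an optimal plan. Optimal potentials need a second
argument. Here the functional already lies on the side of the potentials. The
representation theorem is replaced by Lemma~\ref{lem:inf}, and there is no
second argument.

\paragraph{Separation in the space of marginals.}
Using convexity in the marginals is Fenchel's perturbation method. For two
compact spaces, Bouchitt\'e~\cite[Section~4.1]{Bouchitte} combines it with
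weak compactness of plans, a Borel selection and a maximizing sequence. The
closest precedents are two papers of Beiglb\"ock, L\'eonard and Schachermayer,
which treat two marginals and far more general costs. In \cite{BLS1} they
perturb the marginals in $L^1$, identify the lower semicontinuous envelope of
the value, obtain approximate maximizers from $(L^1)^*=L^\infty$, and repair
null sets with a lemma of Kellerer. In \cite[Theorem~3.1]{BLS2} they use
bounded densities relative to a fixed plan to obtain an interior point. The
Hahn--Banach theorem then gives an exact optimizer, which is in general only
finitely additive. Lemma~\ref{lem:support} is a version of that idea.
Lemma~\ref{lem:sweep} shows that, for a bounded continuous cost, a supporting
functional of this kind can be converted directly into potentials.

\paragraph{Reduction to finite problems.}
Other multimarginal proofs start from finite linear programming and pass to a
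limit. De~Pascale~\cite{DePascale} uses discrete approximation.
Griessler~\cite{Griessler} works with finite subsets of a cyclically monotone
set and compactness in a product space. Our argument makes no such reduction.

\paragraph{Origin of the ingredients.}
Successive transforms of \emph{functions} are classical in the multimarginal
problem; see Gangbo and \'Swi\k{e}ch~\cite{GS}, Pass~\cite{Pass},
\cite[Lemma~2.2]{Griessler} and \cite[Lemma~6]{CAB}. Both steps of
Lemma~\ref{lem:inf} are also familiar. Splitting along $\{\varphi\le\psi\}$ is
the lattice step in the textbook proof of the Radon--Nikodym theorem
\cite[\S31]{Halmos}. The countable reduction is the usual proof that Borel
measures on separable metric spaces are $\tau$-additive
\cite[Section~7.2]{Bogachev}. What we have not found in earlier work is their
use to run the sweep on affine functionals, and the sharp constant in
Proposition~\ref{prop:cost}.

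\section{Conclusion}\label{sec:conclusion}

An optimal conjugate family is obtained by transforming a supporting
hyperplane of the transport value once in each coordinate. This proves the
representation of \cite{CAB} on compact and noncompact spaces at the same
time, and the same sweep gives the sharp dependence on the cost. The method
does not construct an optimal plan, which the representation does not involve.
We have not revisited the finite-space growth bound of
\cite[Theorem~10]{CAB}, a separate polyhedral result.

\appendix
\section{Supporting results}\label{app}

\begin{theorem}[Hahn--Banach; {\cite[Theorem~3.2]{Rudin}}]
Let $E$ be a real vector space and let $p:E\to\R$ be sublinear, that is,
$p(u+v)\le p(u)+p(v)$ and $p(tu)=tp(u)$ for $u,v\in E$ and $t\ge0$. Then there
is a linear map $\ell:E\to\R$ with $\ell\le p$.
\end{theorem}

\begin{theorem}[Lindel\"of; {\cite[Chapter~1]{Kelley}}]
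In a separable metric space, every family of open sets has a countable
subfamily with the same union.
\end{theorem}

\end{document}
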